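# When linear regression is no better than a lookup table

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves lower bounds for linear regression in the KWIK (Knows What It Knows) framework that hold even when all inputs come from a small set known in advance. If inputs may depend on earlier labels, there are $\tilde\Theta(n^{3/2})$ unit vectors in $\mathbb R^n$ on which every $\epsilon$-accurate learner can be forced to answer "I don't know" $\Omega(1/\epsilon^2)$ times per vector on average. A lookup table is then optimal up to a logarithm, although $\tilde O(n/\epsilon^2)$ such answers suffice for input sequences fixed beforehand. A second construction, with $n^{1+o(1)}$ inputs and weights of norm at most one, excludes every bound of the form $n\cdot\mathrm{poly}(1/\epsilon,\log n)$, including the one stated by Walsh, Szita, Diuk and Littman. We transfer the first result to rewards in factored MDPs and to the probabilities of ambiguous effects in Stochastic STRIPS. Both results extend to the mistakes of arbitrary agents whose start states are chosen adversarially.

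## 1 Introduction

The appeal of a linear model in reinforcement learning (RL) is that experience in one state carries over to others. An agent with $n$ unknown parameters hopes to explore about $n$ situations, however many it meets. The KWIK framework [10] makes this hope precise by counting the times a learner that is never badly wrong must decline to predict.

Walsh, Szita, Diuk and Littman [14] stated a KWIK bound for linear regression that is nearly linear in $n$, improving on the cubic bound of Strehl and Littman [13]. They applied it to factored reward functions and to actions with ambiguous effects. In their experiments, regression clearly beat a baseline, *Partition*, that learns each pattern of ambiguity separately. Cesa-Bianchi, Gentile and Orabona [2] obtained the sharper bound $\tilde O(n/\epsilon^2)$ for inputs fixed in advance. In RL, however, inputs depend on earlier observations, and the confidence bounds that allow for this [1; 3] cost a further factor of $n$.

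That factor is the price of being accurate in all directions of $\mathbb R^n$ at once. The applications in [14] have finite input sets $X$, so one might expect to replace it by $\log|X|$ and recover the linear rate whenever $X$ has polynomial size.

We show that no algorithm can do this. Our first contribution is a set of nearly $n^{3/2}$ inputs on which linearity saves at most a logarithmic factor. It can be realized by a Stochastic STRIPS action, where it makes *Partition* essentially optimal. Our second contribution is that nearly linear dependence on $n$ cannot be bought with any polynomial in $1/\epsilon$. In both constructions the adversary only walks down a public list of inputs and skips some of them.

## 2 Lower Bounds for KWIK Linear Regression

The learner knows a finite subset $X$ of the unit ball of $\mathbb R^n$, an accuracy $\epsilon$ and a norm bound $M$. A weight vector $\theta$ is *legal* if $\|\theta\|\le M$ and $|x^T\theta|\le1$ on $X$. The adversary fixes a legal $\theta$. At each step it chooses $x\in X$, using $\theta$, the history and private coins. The learner answers with a number or with $\perp$. It then sees a fresh label $z\in\{-1,1\}$ with mean $x^T\theta$. The noise is thus a bounded martingale difference sequence, as in [14].

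A run *succeeds* if every numerical answer is within $\epsilon$ of $x^T\theta$ and there are at most $B$ answers $\perp$. Let $B^*(X)$ be the least $B$ for which some learner, possibly randomized, succeeds with probability at least $4/5$ against every adversary. Like Algorithm 1 of [14], our learner sees every label. The lower bounds also hold when labels are shown only after $\perp$, since the adversary can draw the withheld labels privately.

Three standard upper bounds set the scale.

- A lookup table averages the first $O(\epsilon^{-2}\log(2|X|))$ labels of each input. This gives $B^*(X)=O(|X|\epsilon^{-2}\log(2|X|))$.
- Ridge regression with self-normalized confidence intervals [1] gives $B^*(X)=\tilde O(n^2/\epsilon^2)$.
- If a sequence of $T$ inputs is fixed in advance, ridge regression with Hoeffding intervals needs only $\tilde O(n/\epsilon^2)$ answers $\perp$ [2]. With regularizer $M^{-2}I$, the dependence on $T$ and $M$ is polylogarithmic.

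### 2.1 Two New Lower Bounds

Throughout, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large integer constant.

**Theorem 2.1** *Let $n\ge3$ and $0<\epsilon\le c$, and let $L$ be an integer with*
$$1\le L\le c\,\min\left\{\frac{M^2}{\epsilon^2},\ \sqrt{\frac n{\ln n}}\right\}.$$
*There is a set $X$ of unit vectors in $\mathbb R^n$ with $nL/8\le|X|\le nL/2$ and $B^*(X)\ge c|X|/\epsilon^2$.*

This matches the lookup table up to a factor $O(\log n)$. For large $M$, the worst-case KWIK bound on $N$ inputs is therefore $\tilde\Theta(N/\epsilon^2)$ throughout the range $n\le N\le n^{3/2}$. For $M=1$ and $n/\ln n\ge\epsilon^{-4}$, the theorem gives $\Omega(n/\epsilon^4)$. In higher dimension the dependence on $\epsilon$ is much worse.

**Theorem 2.2** *Let $k\ge1$ be an integer, $0<\epsilon\le c$, $M\ge70k\epsilon$ and $n\ge2^{Ck^2}$. There is a set $X$ of at most $16^kn$ unit vectors in $\mathbb R^n$ with $B^*(X)\ge c\,2^kn/\epsilon^2$.*

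Take $M=1$, $\epsilon=1/(70k)$ and $n=2^{Ck^2}$, and let $k$ grow. Then $|X|\le n^{1+o(1)}$ and
$$B^*(X)\ \ge\ n\cdot2^{\Omega(1/\epsilon)}\ =\ n\cdot2^{\Omega(\sqrt{\log n})}.$$
Both proofs use sequences of length $T\le|X|/\epsilon^2$. So no learner has a bound of the form $n\cdot\mathrm{poly}(1/\epsilon,\log n,\log|X|,\log T)$.

Theorem 2.1 of [14] states the bound $O\big(\frac n{\epsilon^2}\max\{\epsilon^{-2}\log^2\frac n{\delta\epsilon},M^2\}\big)$ for failure probability $\delta$. Its proof sketch applies Azuma's inequality to a sum of noise terms whose weights depend on later inputs. That step is valid when the inputs are fixed in advance. Our Theorem 2.2 shows that for adaptive inputs no change of proof or algorithm recovers the bound. Polynomial KWIK learnability is unaffected, by the second upper bound above.

### 2.2 Hard Lists

Fix
$$\Delta:=4\epsilon,\qquad\gamma:=10^{-6},\qquad r:=\lfloor\gamma/\Delta^2\rfloor .$$
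Since $\epsilon\le c$, we have $\Delta\le10^{-3}$ and $\gamma/2\le r\Delta^2\le\gamma$.

A *schedule* for a list $x_1,\dots,x_N$ is an adversary that draws a legal $\theta$ and goes through the list in order. It either skips an entry or *visits* it, which means presenting it $r$ times in a row. It ignores the learner's answers. The *record up to $t$* consists of the decisions and labels at positions $1,\dots,t$.

Call the list *$p$-hard* if it has schedules $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_N$ with the following properties.

1. Under $\mathbb P_0$, the set of visited positions is drawn in advance, independently of $\theta$. Each position is visited with probability $p$, and $|x_s^T\theta|\le\epsilon/2$ for all $s$.
2. Under $\mathbb P_t$ for $t\ge1$, position $t$ is always visited and $x_t^T\theta\ge3\epsilon$.
3. Let $\mathbb P_0^t$ be $\mathbb P_0$ conditioned on visiting $t$. The laws of the record up to $t$ under $\mathbb P_t$ and $\mathbb P_0^t$ are within total variation distance $1/10$.

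**Lemma 2.3** *If $X$ forms a $p$-hard list of length $N$, then $B^*(X)\ge pNr/2$.*

*Proof.* Take a learner with bound $B$. Let $E_t$ be the event that it outputs a number below $2\epsilon$ during the visit to $t$. Under $\mathbb P_t$ this is an error, so $\mathbb P_t(E_t)\le1/5$. The event depends only on the record up to $t$ and the learner's coins, so $\mathbb P_0^t(E_t)\le3/10$.

By property 1, $\mathbb P_0^t$ is itself an adversary. Under it, with probability at least $4/5-3/10=1/2$, the run succeeds and $E_t$ does not occur. All numerical answers in such a run are at most $3\epsilon/2$, so all $r$ answers at $t$ are $\perp$. Summing over $t$,
$$B\ \ge\ \mathbb E_0[\mathbf 1_{\text{success}}\cdot\#\perp]\ \ge\ Npr/2.\qquad\square$$

The learner pays this cost under $\mathbb P_0$, where the inputs are not adaptive at all. It pays because it cannot exclude the adaptive alternatives.

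Both lists use a standard family of nearly orthogonal vectors [12; 4]. For a prime $q\ge5$, let $f_1,\dots,f_{q^4}$ be the polynomials of degree at most 3 over $\mathbb F_q$. Let $g_i\in\mathbb R^{q^2}$ be the indicator of the graph of $f_i$, divided by $\sqrt q$. Distinct polynomials agree in at most three points, so
$$\|g_i\|=1,\qquad0\le g_i^Tg_{i'}\le3/q\quad(i\ne i').\tag{1}$$
We write $e_i$ for standard basis vectors and $[K]$ for $\{1,\dots,K\}$.

### 2.3 Proof of Theorem 2.1

Raising the value of one input by $\Delta$ slightly raises many others, and together these would reveal the change. We give each input an offset that is too small to be learned. The adversary can then cancel the rise by preferring inputs whose offsets are negative. The same offsets serve $L$ phases, which lets the list be longer than the dimension.

We first show that cancelling in expectation is enough. Let $h^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. Recall that total variation distance is at most $h$, and that $h^2$ is subadditive over product measures. For a random variable $U$, let $\nu_U$ be the law of $r$ labels that, given $U$, are independent with mean $U$.

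**Lemma 2.4** *Suppose $|U|,|U'|\le\rho$ and $r\rho^2\le1/2$. Then:*

*(a) $h^2(\nu_U,\nu_{U'})\le8r\rho^2$.*

*(b) If $\mathbb EU=\mathbb EU'$, and $U'$ takes two values $\pm a$, each with probability at least $1/4$, then $h^2(\nu_U,\nu_{U'})\le16(r\rho^2)^2$.*

*Proof.* The density of $\nu_U$ with respect to the uniform law $\nu_0$ is
$$f_U(z)=\mathbb E\prod_{l=1}^r(1+Uz_l)=\sum_{S\subseteq[r]}\mathbb E[U^{|S|}]\prod_{l\in S}z_l .$$
By Parseval's identity, $h^2(\nu_U,\nu_0)\le\mathbb E_{\nu_0}(f_U-1)^2\le(1+\rho^2)^r-1\le2r\rho^2$. The same holds for $U'$, and the triangle inequality for $h$ gives (a).

For (b), the AM–GM inequality gives $f_{U'}\ge\frac12(1-a^2)^{r/2}\ge\frac14$. The coefficients of $f_U$ and $f_{U'}$ agree for $|S|\le1$. Hence
$$h^2\le4\,\mathbb E_{\nu_0}(f_U-f_{U'})^2\le16\sum_{l\ge2}\binom rl\rho^{2l}\le16(r\rho^2)^2.\qquad\square$$

**The list.** By Bertrand's postulate, choose a prime $q$ with $n/(8L)\le q^2\le n/(2L)$. For small $c$, the bound on $L$ implies $q\ge48$ and $q^2\ge L\ln(3L)$. Put
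$$K:=Lq^2\le q^4,\qquad a:=6\Delta/q\le\epsilon/2 .$$
For each *phase* $j\in[L]$ and each $i\in[K]$, let
$$x_{j,i}:=\tfrac1{\sqrt2}\,(e_j\otimes g_i,\ e_i)\in\mathbb R^{Lq^2}\times\mathbb R^K ,$$
and order these vectors lexicographically. The dimension is $2Lq^2\le n$, and the length $N=L^2q^2$ lies between $nL/8$ and $nL/2$.

Every schedule uses $\theta=\sqrt2(\beta,a\sigma)$, where $\sigma$ is uniform on $\{-1,1\}^K$ and $\|\beta\|\le\Delta$. Thus
$$x_{j,i}^T\theta=\beta^T(e_j\otimes g_i)+a\sigma_i.\tag{2}$$
These weights are legal, since $\|\theta\|^2\le2\Delta^2(1+36L)\le1184L\epsilon^2\le M^2$.

**The schedules.** Under $\mathbb P_0$, we take $\beta=0$ and visit each entry independently with probability $1/2$. Property 1 holds with $p=1/2$.

For $t=(j^*,i^*)$, the schedule $\mathbb P_t$ is Algorithm 1. It has $x_t^T\theta\ge\Delta-a\ge3\epsilon$, which is property 2.

> **Algorithm 1** The schedule $\mathbb P_t$ for $t=(j^*,i^*)$
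>
> 1. Set $\beta:=\Delta\,e_{j^*}\otimes g_{i^*}$ and draw $\sigma$.
> 2. In phases $j<j^*$, visit each entry independently with probability $1/2$. Call the resulting record $H$.
> 3. For $i=1,\dots,i^*-1$, let $\mu_i:=\Delta g_i^Tg_{i^*}$ and $m_i:=\mathbb E[\sigma_i\mid H]$. Call $i$ *good* if $|m_i|\le1/2$. If $i$ is good, visit $x_{j^*,i}$ with probability
> $$\pi_i:=\frac12\left(1-\frac{\mu_i}a\cdot\frac{\sigma_i-m_i}{1-m_i^2}\right).$$
> Otherwise visit it with probability $1/2$.
> 4. Visit $x_{j^*,i^*}$ and stop.

By (1), $0\le\mu_i\le a/2$ for $i<i^*$. For good $i$ we have $|\sigma_i-m_i|/(1-m_i^2)\le2$, so $\pi_i\in[0,1]$. It remains to prove property 3.

**The offsets stay unknown.** The vector $\beta$ does not affect phases before $j^*$, so $(\sigma,H)$ has the same law under $\mathbb P_t$ and $\mathbb P_0^t$. Each label in $H$ depends on a single $\sigma_i$. The $\sigma_i$ are therefore independent given $H$, and
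$$m_i=\tanh(S_i\operatorname{artanh}a),$$
where $S_i$ is the sum of the labels in $H$ with second index $i$. In particular $|m_i|\le2a|S_i|$, so an index that is not good has $|S_i|>1/(4a)$.

Since $ra^2\le36\gamma/q^2$, we have
$$Kra^2\le36\gamma L,\qquad Lra^2\le36\gamma/\ln(3L).\tag{3}$$
Given $\sigma$ and the visited positions, $S_i$ is a sum of at most $Lr$ independent signs. Its mean has absolute value at most $Lra\le1/(8a)$. Hoeffding's inequality and (3) give
$$\Pr(i\text{ is not good})\le2\exp\left(-\frac1{128Lra^2}\right)\le\frac1L.\tag{4}$$

**Comparing the records.** Condition on $H$. Under either schedule, the entries of phase $j^*$ now contribute independent parts of the record. Each $i<i^*$ is visited with probability exactly $1/2$ under both, because $\mathbb E[\pi_i\mid H]=1/2$ for good $i$.

Given a visit to $i$, its labels have law $\nu_{U'}$ under $\mathbb P_0^t$, where $U'=a\sigma_i$ has mean $am_i$. Under $\mathbb P_t$ they have law $\nu_U$, where $U$ is $\mu_i+a\sigma_i$ conditioned on the visit. For good $i$,
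$$\mathbb EU=\mu_i+2a\,\mathbb E[\sigma_i\pi_i\mid H]=\mu_i+a\left(m_i-\frac{\mu_i}a\right)=\mathbb EU' .$$

Apply Lemma 2.4 with $\rho=2a$. A good index contributes at most $256(ra^2)^2$ to $h^2$, and any other $i<i^*$ contributes at most $32ra^2$. Part (a) with $\rho=2\Delta$ shows that $i^*$ contributes at most $32\gamma$. Since $H$ has the same law under both schedules, $h^2$ for the whole record is the average of the conditional values. By (3), (4) and $L\le q^2$,
$$h^2\le256K(ra^2)^2+\frac{32Kra^2}L+32\gamma\le256(36\gamma)^2+1184\gamma<\frac1{100}.$$
So the list is $\frac12$-hard, and Lemma 2.3 gives $B^*(X)\ge Nr/4\ge\gamma N/(128\epsilon^2)$. $\square$

### 2.4 Proof of Theorem 2.2

We now arrange the list as a tree of depth $k$ and let one offset cancel the rise on a whole subtree. The gains of the levels multiply, while their costs in squared norm only add.

**The list.** Let $Z:=145$, choose a prime $q$ with $kZ^k\le q\le2kZ^k$, and put $K:=16q^2$. For $i\in[K]^k$, let
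$$\phi_0(i):=g_{i_1}\otimes\cdots\otimes g_{i_k},$$
and let $\phi_\ell(i)$ be the same product with its $\ell$-th factor replaced by $e_{i_\ell}\in\mathbb R^K$. Define
$$x_i:=(\phi_0(i),\dots,\phi_k(i))/\sqrt{k+1}.$$
These are $16^kq^{2k}$ unit vectors in dimension $n_0:=(1+16k)q^{2k}\le2^{Ck^2}$. We order them lexicographically, as the leaves of a $K$-ary tree, and show that the list is $4^{-k}$-hard.

Under $\mathbb P_0$, we take $\theta=0$ and traverse the tree depth first from the root. Each child of an entered node is entered independently with probability $1/4$, and entered leaves are visited. Property 1 holds with $p=4^{-k}$. We include decisions at internal nodes in the record, which can only increase total variation distance.

**The alternative weights.** Fix a leaf $t$. Put $\kappa_\ell(u):=g_u^Tg_{t_\ell}$ and $\psi(i):=\prod_\ell\kappa_\ell(i_\ell)$. By (1), $\sum_{u\ne t_\ell}\kappa_\ell(u)^2\le144$. Hence
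$$\sum_i\psi(i)^2\le Z^k,\qquad\sum_{i:\,i_\ell=u}\psi(i)^2\le\frac{Z^k}{q^2}\quad(u\ne t_\ell).\tag{5}$$

Let $D:=\{(\ell,u):u<t_\ell\}$. We identify $(\ell,u)$ with the *side node* $(t_1,\dots,t_{\ell-1},u)$. Every leaf before $t$ lies in the subtree of exactly one side node, and the traversal meets the side nodes in lexicographic order of $(\ell,u)$.

Draw independent uniform signs $\sigma_d$ for $d\in D$, and set $\sigma_{\ell,u}:=0$ for $u\ge t_\ell$. Let $\theta_\ell$ be $\phi_0(t)$ with its $\ell$-th factor replaced by $\sum_u\sigma_{\ell,u}\kappa_\ell(u)e_u$. Put
$$\theta:=\Delta\sqrt{k+1}\,(\phi_0(t),\theta_1,\dots,\theta_k).$$
Then
$$x_i^T\theta=\Delta\psi(i)\Big(1+\sum_{\ell=1}^k\sigma_{\ell,i_\ell}\Big).\tag{6}$$
This equals $\Delta$ at $t$, and elsewhere has absolute value at most $3(k+1)\Delta/q\le\Delta$. Also $\|\theta\|^2\le(k+1)(1+144k)\Delta^2\le(70k\epsilon)^2$, so $\theta$ is legal.

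For a leaf $i$ in the subtree of $d=(\ell,u)$, define
$$F_\sigma(i):=\Delta\psi(i)\sum_{\ell'>\ell}\sigma_{\ell',i_{\ell'}}=\Delta\psi(i)\,b_i^T\sigma.$$
Here $b_i\in\{0,1\}^D$ has at most $k$ ones, and its entry $(\ell',u')$ is nonzero only if $i_{\ell'}=u'$. We have $|F_\sigma(i)|\le\Delta$. By (6),
$$x_i^T\theta=F_\sigma(i)\quad\text{whenever }\sigma_d=-1.\tag{7}$$

**An ideal law.** Define a joint law $\mathbb Q$ of $\sigma$ and the record up to $t$ as follows. The traversal is distributed as under $\mathbb P_0^t$ and is independent of $\sigma$. Given both, labels are independent, with mean $F_\sigma(i)$ at leaves $i<t$ and mean $\Delta$ at $t$. We show that the record under $\mathbb Q$ is close to that under $\mathbb P_0^t$, and then that a schedule can imitate $\mathbb Q$.

Condition on the traversal and put
$$A:=r\Delta^2\sum_{i<t\text{ visited}}\psi(i)^2\,b_ib_i^T .$$
This matrix is positive semidefinite with nonnegative entries. By (5), its trace is at most $k\gamma Z^k$ and its row sums are at most $k\gamma Z^k/q^2$. Therefore
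$$\|A\|_F^2\le\operatorname{trace}(A)\,\|A\|_{\rm op}\le k^2\gamma^2Z^{2k}/q^2\le\gamma^2.$$

Labels are uniform under $\mathbb P_0^t$. With $\sigma'$ an independent copy of $\sigma$, the $\chi^2$ divergence of the labels under $\mathbb Q$ from uniform satisfies
$$1+\chi^2=(1+\Delta^2)^r\,\mathbb E\prod_{i<t\text{ visited}}\big(1+F_\sigma(i)F_{\sigma'}(i)\big)^r\le e^\gamma\,\mathbb Ee^{\sigma^TA\sigma'}.$$
Since $\cosh y\le e^{y^2/2}$, replacing first $\sigma$ and then $\sigma'$ by standard Gaussian vectors can only increase the last expectation. It is thus at most $\det(I-A^2)^{-1/2}\le e^{\gamma^2}$. So $\chi^2\le4\gamma$ for every traversal. The records under $\mathbb Q$ and $\mathbb P_0^t$ are therefore within total variation distance $\frac12\sqrt{4\gamma}=10^{-3}$.

**The schedule $\mathbb P_t$.** Call $\sigma_d$ *pending* until the decision at $d$ has been made. The schedule always enters the nodes on the path to $t$. Below an entered side node it uses the same coins as $\mathbb P_0$. On reaching a side node $d$, it computes
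$$\pi_d:=\mathbb Q(\sigma_d=-1\mid\text{record so far, other pending signs}).$$
If $\sigma_d=+1$, it skips $d$. If $\sigma_d=-1$, it enters $d$ with probability $\min\{1,1/(4\pi_d)\}$. It stops after visiting $t$. Property 2 holds by (6).

Let the *state* consist of the record so far and the pending signs. By (7), labels in the subtree of an entered side node have mean $F_\sigma(i)$, which involves pending signs only. The state is thus a Markov chain under both $\mathbb P_t$ and $\mathbb Q$. Their transitions agree except for the decisions at side nodes.

Suppose the state just before the decision at $d$ has its $\mathbb Q$-law. The decision removes $\sigma_d$ from the state. Given the rest of the state, the rule of $\mathbb P_t$ enters $d$ with probability $\min\{\pi_d,1/4\}$, while the rule of $\mathbb Q$ enters with probability $1/4$. The two resulting laws are at distance $\mathbb E_{\mathbb Q}(1/4-\pi_d)_+$. A common Markov kernel does not increase total variation distance. By the triangle inequality and induction over $D$, the final records are within distance
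$$\sum_{d\in D}\mathbb E_{\mathbb Q}(1/4-\pi_d)_+.\tag{8}$$

**The signs stay unknown.** Define $\pi_d'$ like $\pi_d$, but conditioning on all other signs, pending or not. Then $\pi_d$ is a conditional expectation of $\pi_d'$. By Jensen's inequality, the $d$-th term of (8) is at most $\mathbb Q(\pi_d'<1/4)$.

The log odds of $\pi_d'$ are
$$\Lambda=\sum\ln\frac{1+zF^-}{1+zF^+}.$$
The sum runs over the labels $z$ drawn before $d$, and $F^\pm$ is the mean of that label under $\mathbb Q$ when $\sigma_d=\pm1$. Write $\zeta:=|F^+-F^-|$ for each label. By (5),
$$\sum\zeta^2\le4\gamma Z^k/q^2\le4\gamma/q .$$

Given $\sigma$ and the traversal, the terms of $\Lambda$ are independent under $\mathbb Q$. Each has absolute value at most $2\zeta$. Up to sign, its mean is a Kullback–Leibler divergence between the two label laws, which is at most $\zeta^2/(1-\Delta^2)\le2\zeta^2$. So the conditional mean of $\Lambda$ is at least $-1/2$. The event $\pi_d'<1/4$ requires $\Lambda<-1$, and Hoeffding's inequality bounds its probability by $\exp(-q/(128\gamma))\le e^{-q}$.

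As $|D|\le16kq^2\le q^3$ and $q\ge145$, the sum (8) is below $10^{-2}$. Together with the bound $10^{-3}$ above, this proves property 3.

**Filling the dimension.** Concatenate $\lfloor n/n_0\rfloor\ge n/(2n_0)$ copies of the list, placed in orthogonal subspaces. Under $\mathbb P_0$ the copies are traversed independently. Under $\mathbb P_t$ the weights vanish outside the copy containing $t$, and earlier copies are traversed as under $\mathbb P_0$. The result is still $4^{-k}$-hard. Its length $N$ is at most $16^kn$, and
$$4^{-k}N\ge\frac{4^kn}{2(1+16k)}\ge\frac{2^kn}{17}.$$
Lemma 2.3 completes the proof. $\square$

## 3 Application 1: Rewards in a Factored MDP

In a factored MDP the state is a tuple of variables. The expected reward is a sum of local functions, each depending on a few variables, called its *scope*. The agent observes only a noisy total. When the scopes are known, the entries of the local tables are the weights of a regression problem with 0/1 features [14].

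**Corollary 3.1** *For all large $n$ and all $0<\epsilon\le c$, there is a factored reward structure with at most $n$ table entries and known scopes of size at most two whose KWIK bound is*
$$\Omega\left(\frac{n^{3/2}}{\epsilon^2\sqrt{\log n}}\right).$$
*This holds even if the adversary is confined to a known set of at most $n^{3/2}$ states.*

*Proof.* Use the list of Section 2.3 with $L=\lfloor c\sqrt{n/\ln n}\rfloor$ and $M$ large enough. The state variables are $j\in[L]$, $i\in[K]$, and $y_w\in\mathbb F_q$ for each $w\in\mathbb F_q$. The reward is $\pm1$, with mean
$$R_*(i)+\sum_{w\in\mathbb F_q}R_w(j,y_w).$$
The tables have $2Lq^2\le n$ entries in all. Set $R_*(i):=a\sigma_i$ and $R_w(j,y):=\beta_{j,w,y}/\sqrt q$. In the state $(j,i,(f_i(w))_w)$, the mean reward is exactly (2). So every schedule of Section 2.3 can be run on these states. $\square$

## 4 Application 2: Ambiguous Effects in Stochastic STRIPS

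A Stochastic STRIPS action draws one of several effects, each of which adds and deletes given predicates. As in [14], the effects are known and their probabilities are not. In a given state, several effects may lead to the same next state. The state thus partitions the effects into classes, and the agent sees only which class occurred. A KWIK learner must predict each class probability to within $\epsilon$ or answer $\perp$. The *Partition* learner keeps separate counts for each partition.

**Corollary 4.1** *For all large $n$ and $0<\epsilon\le n^{-3/4}/100$, there is an action with at most $n$ known effects and $N=\Theta(n^{3/2}/\sqrt{\log n})$ predicates whose KWIK bound is $\Omega(N/\epsilon^2)$. The action has no preconditions and deletes nothing. The adversary needs only $N$ states, each with two classes. On these states,* Partition *is optimal up to a factor $O(\log n)$.*

*Proof.* Take the tables of Section 3 for dimension $n-2$ and accuracy $2\epsilon$. List their entries as $\vartheta_1,\dots,\vartheta_m$, where $m\le n-2$. Under every schedule, $|\vartheta_l|\le a$. The value (2) equals $\sum_{l\in I_{j,i}}\vartheta_l$ for a fixed set $I_{j,i}$ of $q+1$ indices. Now $a=48\epsilon/q$ and $q\ge n^{1/4}$, so $ma\le1/2$.

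Introduce a predicate $Y_{j,i}$ for each entry of the list, and define the action by Table 1. The probabilities are nonnegative because $(q+1)a\le ma\le1/2$.

| Effect | Adds | Probability |
|---|---|---|
| $\omega_l$, for $l\in[m]$ | every $Y_{j,i}$ with $l\in I_{j,i}$ | $(a+\vartheta_l)/2$ |
| $\omega_+$ | every predicate | $(1-(q+1)a)/2$ |
| $\omega_-$ | nothing | the remainder |

Table 1: The action of Corollary 4.1.

Consider the state in which $Y_{j,i}$ is the only false predicate. The action either makes it true or changes nothing. The first outcome has probability $\frac12(1+\sum_{l\in I_{j,i}}\vartheta_l)$. The observation is therefore a label with mean (2), and an $\epsilon$-accurate probability gives a $2\epsilon$-accurate mean. The lower bound follows from Section 2.3. On these states *Partition* is a lookup table with $N$ entries. $\square$

For sequences of these states fixed in advance, regression needs only $\tilde O(n/\epsilon^2)$ answers $\perp$. Its advantage over *Partition* is then a factor of about $\sqrt n$, and adaptivity removes it.

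## 5 Extensions

### 5.1 Agents That Do Not Use KWIK Learners

An RL agent need not announce what it knows, so one might hope to avoid these bounds by leaving the KWIK framework. This does not help when start states are adversarial.

Consider one-step episodes. The adversary picks a start state $x\in X$ and the agent chooses one of two actions. The *risky* action pays a label with mean $x^T\theta$. The *safe* action pays the known amount $7\epsilon/4$. A *mistake* is a choice whose expected reward is more than $\epsilon$ below that of the other action.

**Theorem 5.1** *Let $X$ form a $p$-hard list of length $N$. Suppose an agent makes at most $B$ mistakes with probability at least $4/5$ against every adversary, where $B$ is an integer. Then $B\ge pNr/2$.*

*Proof.* Implement a visit by repeating the start state until the agent has chosen the risky action $r$ times or the safe action $B+1$ times. In the second case, draw the missing labels privately at the end of the visit. Every schedule then produces a record with the same law as before.

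Let $E_t$ be the event that the visit to $t$ ends with $B+1$ safe choices. It depends only on the record up to $t$ and the agent's coins. Under $\mathbb P_t$ these choices are all mistakes, so $\mathbb P_t(E_t)\le1/5$ and $\mathbb P_0^t(E_t)\le3/10$. Under $\mathbb P_0^t$ every risky choice is a mistake. So with probability at least $1/2$, the agent makes $r$ mistakes at $t$ and at most $B$ in total. Sum over $t$ as in Lemma 2.3. $\square$

All the preceding lower bounds therefore hold for mistakes as well. In the STRIPS domain, the risky action pays $+1$ if all predicates hold afterwards and $-1$ otherwise, and the theorem is applied with $2\epsilon$.

### 5.2 Future Work

Theorem 2.1 is tight up to logarithms for at most $n^{3/2}$ inputs. For larger polynomial-size sets, we do not know where the optimal exponent of $n$ lies between $3/2$ and $2$.

Our schedules also use their knowledge of $\theta$, as the KWIK protocol permits. They give no lower bound for an MDP with a fixed start distribution, where inputs adapt only through the dynamics and the agent's own choices. Any nearly linear guarantee there would have to use that restriction, since it cannot come from a KWIK bound for the regression subroutine.

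## 6 Related Work

For polynomial-size input sets, we know of no earlier KWIK lower bound that exceeds the elementary $\Omega(n/\epsilon^2)$, from $n$ independent coins, by more than logarithmic factors.

Lattimore [9] and Khamaru et al. [8] showed that an adaptive design can inflate the squared error in one fixed direction by a factor of order $n$; see also Lin et al. [11]. The idea of hiding a signal behind estimation errors in other coordinates comes from that line of work. A KWIK learner can settle any single input with $\tilde O(1/\epsilon^2)$ labels, however, so those results do not by themselves give a superlinear count. Our constructions keep many more than $n$ inputs in doubt, one after another, along a single run.

The closest recent result is due to Jin [7], who proves regret $\Omega(n^{3/4}\sqrt T)$ for linear contextual bandits with $n$ adaptively chosen actions per round. This corresponds to the same scale $n^{3/2}/\epsilon^2$. That proof also reuses posterior uncertainty over many blocks and correlates the inputs with the estimation error. Its actions are fresh Gaussian vectors drawn from a continuum, and the correlation is planted in their coordinates. Here every vector is public, and the adversary chooses one bit per vector. Theorem 5.1 also needs only two actions, a case in which regret $\tilde O(\sqrt{nT})$ is attainable [5]. The two facts are compatible because a mistake bound must hold over arbitrarily long runs.

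The comparison of mixtures in Lemma 2.3 is Le Cam's method, and the $\chi^2$ calculation in Section 2.4 follows Ingster's [6].

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] N. Cesa-Bianchi, C. Gentile and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

[3] O. Dekel, C. Gentile and K. Sridharan. Robust selective sampling from single and multiple teachers. *COLT*, 2010.

[4] R. A. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 2007.

[5] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[6] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[7] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

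[8] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[9] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

[10] L. Li, M. L. Littman and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

[11] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

[12] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

[13] A. L. Strehl and M. L. Littman. Online linear regression and its application to model-based reinforcement learning. *NIPS*, 2007.

[14] T. J. Walsh, I. Szita, C. Diuk and M. L. Littman. Exploring compact reinforcement-learning representations with linear regression. *UAI*, 2009. arXiv:1205.2606.
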